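# Covariance Selection under Total Positivity: A Polylogarithmic Approximation Algorithm and Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time algorithm for the ℓ₀ penalized Gaussian likelihood criterion over $p\times p$ precision matrices with nonpositive off-diagonal entries. Exact minimization is shown to be NP-hard. For every data set, the algorithm returns a matrix whose criterion value is at most the minimum of the same criterion with the penalty multiplied by $O(\log^{11}p)$. No eigenvalue, incoherence or edge strength condition is imposed. The method cuts with gradients of weighted ℓ₁ criteria and rounds each iterate to a vertex of a linear program. As a consequence, an index of resolvability bounds both the risk and the number of selected edges, at every sample size and without assuming that the model is correct. A variant finds a spectral sparsifier of a given graph whose size is within a polylogarithmic factor of the smallest possible, at three times the tolerance.

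## 1 Introduction

Covariance selection [8] asks for a Gaussian graphical model that fits the data well and has few edges. Its direct formulation penalizes the likelihood by the number of edges. The resulting search over graphs is combinatorial, and in practice an ℓ₁ penalty is used instead. Luo [16] gave a greedy algorithm for the ℓ₁ criterion with an explicit bound on its computational accuracy. His broader aim was to have guarantees of computation and of risk that assume nothing about the correlations among the variables. We pursue that aim for the edge count itself.

On the computational side, the best tree can be found exactly [7]. For general graphs, the guarantees for ℓ₁ methods [19] and greedy methods [12] require eigenvalue conditions. General results on sparse optimization inflate the number of terms by a restricted condition number [22], which can be arbitrarily large even on a path. Some structure is needed to avoid this. For least squares with an arbitrary design, polylogarithmic inflation is impossible unless NP has randomized quasi-polynomial algorithms [10].

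The structure we use is total positivity, meaning that all partial correlations are nonnegative [23, 15]. These models are also called attractive, and they include the Gaussian free field of every weighted graph. Their maximum likelihood estimator does not adapt to sparsity [24]. The graph can be recovered without a condition number bound if the model is correct and every edge is strong enough [13]. Nonconvex penalties have been studied in the Laplacian case [27]. Recently, spectral sparsification [4] has been applied to a fitted model [9]. There the number of edges is governed by the tolerance, however few edges the data actually require.

We show that over attractive models the ℓ₀ criterion can be approximately minimized in polynomial time, losing only a polylogarithmic factor in the penalty. The comparison is with all graphs, and it holds for every input. To our knowledge, no earlier algorithm has such a guarantee independent of conditioning.

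Risk bounds then follow from the description length theory of Barron and Cover [2], in the form with variable-complexity covers developed in [3, 16]. Chatterjee and Barron [6] applied this theory to the ℓ₁ penalty for graphical models and obtained a bound of order $n^{-1/2}$. The edge count leads to order $n^{-1}$, up to logarithms, for an estimator that is itself sparse.

Several ingredients have precedents. Reweighted ℓ₁ penalties appear in [5]. Wavelet-like systems that preserve sparsity were used for graphs of small treewidth in [14], and level sets of harmonic functions along an elimination order were used in [21]. The volume argument for cutting planes is classical [17]. The ellipsoid method has also been applied to vector fields that are not gradients of a convex function [1].

Section 2 sets up the model. Section 3 gives the algorithm and the main theorem, and section 4 gives the risk bound. The proofs are in section 5, followed by a summary. The appendix treats spectral sparsification.

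## 2 Model

Let $X_1,\dots,X_n\in\mathbb R^p$ with $p\ge2$, and let $S=\frac1n\sum_iX_iX_i^T$. Let $\mathcal M$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries, and let $\overline{\mathcal M}$ be its closure. For $\gamma>0$, the criterion is

$$L(M)+\gamma\|M\|_0,\qquad L(M)=\operatorname{tr}(SM)-\log\det M,\qquad M\in\mathcal M. \tag{2.1}$$

Here $\|M\|_0$ counts nonzero entries, so it equals $p$ plus twice the number of edges. Rescaling the variables changes $L$ by a constant, so for computation we take $S_{ii}=1$. We assume that $r=\max(0,\max_{i\ne j}S_{ij})<1$, which is the condition for $L$ to have a minimum on $\mathcal M$ [23]. Otherwise $S$ may be any positive semidefinite matrix.

**Proposition 2.1.** *Minimizing (2.1) is NP-hard.*

Call $uu^T$ an *edge term* if $u$ has one nonzero coordinate, or two of opposite signs. For $M\in\mathcal M$ the vector $v=M^{-1}\mathbf 1$ is positive, and

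$$M=\sum_{i<j}|M_{ij}|v_iv_j\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)\Big(\frac{e_i}{v_i}-\frac{e_j}{v_j}\Big)^T+\sum_i\frac{(Mv)_i}{v_i}e_ie_i^T. \tag{2.2}$$

Thus $M$ is a sum of at most $\|M\|_0$ edge terms. Conversely, a sum of $m$ edge terms lies in $\overline{\mathcal M}$ and has at most $p+2m$ nonzero entries.

We use the theorem of Batson, Spielman and Srivastava [4] in the following form. Given a positive definite $W=\sum_eu_eu_e^T$, one can compute in polynomial time a nonnegative combination $V$ of at most $4p$ of these terms with

$$W/9\preceq V\preceq W. \tag{2.3}$$

Write $\|\Delta\|_W=\|W^{-1/2}\Delta W^{-1/2}\|_F$. If $\nu_1,\dots,\nu_p$ are the eigenvalues of $W^{-1}M$, put $B(M,W)=\sum_i(\nu_i-1-\log\nu_i)$. Then

$$L(M)-L(W)=\operatorname{tr}[(S-W^{-1})(M-W)]+B(M,W). \tag{2.4}$$

The letter $C$ denotes absolute constants. Running time counts arithmetic operations and square roots on real numbers.

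## 3 Algorithm

Put $J=\lceil\log_2(4p)\rceil$ and $K=256J^3$. The algorithm examines each iterate through a system of test vectors adapted to it.

**Lemma 3.1.** *For every $W\in\mathcal M$ one can find, in expected polynomial time, entrywise nonnegative vectors $\psi_1,\dots,\psi_N$, with $N\le32pJ^2$, such that*

1. *$\psi_a^TW\psi_a\le1$ for every $a$;*
2. *$\sum_a\psi_a\psi_a^T\succeq JW^{-1}$;*
3. *each coordinate belongs to the supports of at most $K$ of the vectors.*

Write $Z[a,b]=\psi_a^TZ\psi_b$. Let $\mathcal D$ be the set of ordered pairs $(a,b)$ for which $\psi_a$ and $\psi_b$ have disjoint supports. At most $pK^2$ pairs lie outside $\mathcal D$. Total positivity gives

$$Z[a,b]\le0\qquad\text{for all }Z\in\overline{\mathcal M},\ (a,b)\in\mathcal D. \tag{3.1}$$

So different edges cannot cancel in these coefficients. With $\Pi_W=-\sum_{\mathcal D}\psi_a\psi_b^T$, it follows that on $\overline{\mathcal M}$

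$$\operatorname{tr}(\Pi_WZ)=\sum_{\mathcal D}|Z[a,b]|=\sum_{i\ne j}|(\Pi_W)_{ij}|\,|Z_{ij}|.$$

This is a weighted ℓ₁ penalty whose weights depend on $W$. Set

$$\gamma_0=\frac{J}{720\cdot32^2K^4},\qquad \bar\gamma=\min(\gamma,\gamma_0),\qquad \eta=\sqrt{\bar\gamma J/80},\qquad\lambda=3\bar\gamma/\eta .$$

Then $\lambda^2=720\bar\gamma/J$ and $32\lambda K^2\le1$.

**Cutting.** Let $\mathcal K=\{Z\in\overline{\mathcal M}:\operatorname{tr}(SZ)\le2p\}$. Run the central cut ellipsoid method on symmetric matrices, starting from the Frobenius ball of radius $2p/(1-r)$ about zero. If the current center $W$ is not in $\mathcal K\cap\mathcal M$, keep a halfspace through $W$ that contains $\mathcal K$. Otherwise compute test vectors for $W$, round $W$ as below, and keep the halfspace

$$\{Z:\operatorname{tr}[G_W(Z-W)]\le0\},\qquad G_W=S-W^{-1}+\lambda\Pi_W .$$

If $G_W=0$, stop.

**Rounding.** Write $W=\sum_eu_eu_e^T$ as in (2.2), and let $\mathcal S=\{(a,b)\in\mathcal D:|W[a,b]|<\eta\}$. Consider the weights $x\ge0$ for which $Z=\sum_ex_eu_eu_e^T$ satisfies

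$$
\begin{gathered}
Z[a,b]=W[a,b]\ \text{ off }\mathcal S,\qquad -Z[a,b]\le\eta\ \text{ on }\mathcal S,\\
\sum_{\mathcal S}Z[a,b]=\sum_{\mathcal S}W[a,b],\qquad \operatorname{tr}[(S-W^{-1})(Z-W)]=0 .
\end{gathered}\tag{3.2}
$$

This polyhedron contains $x=\mathbf 1$ and contains no line. Hence a vertex can be reached from $\mathbf 1$ by Gaussian elimination. Let $Z$ correspond to a vertex. Set $W^\circ=Z$ if $\|Z-W\|_W\le1/2$. Otherwise set $W^\circ=Z+V/p$, with $V$ from (2.3).

**Output.** After $k$ iterations, take the rounded matrix with the least value of $L+\bar\gamma\|\cdot\|_0$. Let $\hat M$ be its multiple with $\operatorname{tr}(S\hat M)=p$. This rescaling does not increase $L$.

**Theorem 3.2.** *For every $S$ as in section 2, every $\gamma>0$, and all $k\ge Cp^4\log\frac{p}{(1-r)\bar\gamma}$, the output $\hat M$ belongs to $\mathcal M$ and satisfies*

$$L(\hat M)+\gamma\|\hat M\|_0\ \le\ \inf_{M\in\mathcal M}\big\{L(M)+\kappa\gamma\|M\|_0\big\},\qquad\kappa=C\log^{11}p .$$

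*Each iteration takes expected time polynomial in $p$.*

The inequality holds on every run, since randomness is used only to find test vectors whose properties are then checked. The factor $\kappa$ does not depend on the data.

There is also a constrained form. Call $L(M)-\min_{\mathcal M}L$ the deviance of $M$. Taking $\gamma=\epsilon t/(\kappa s)$ in the theorem gives the following.

**Corollary 3.3.** *Let $s,t,\epsilon>0$, and suppose some matrix in $\mathcal M$ has at most $s$ nonzero entries and deviance at most $t$. Then the algorithm finds one with at most $(1+1/\epsilon)\kappa s$ nonzero entries and deviance at most $(1+\epsilon)t$.*

**Remark 3.4.** Rounding only reweights terms already present. The same proof therefore applies when edges are restricted to a given list. It also applies to the diagonally dominant members of $\mathcal M$, which are the Laplacians of connected graphs with one row and column deleted. In that case use $v=\mathbf 1$ in (2.2), in the original scale, and include the factor $\max_iS_{ii}/\min_iS_{ii}$ inside the logarithm in $k$.

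## 4 Risk Analysis

Now let $X_1,\dots,X_n$ be i.i.d. with a density $f^*$ and finite second moment matrix $\Sigma$, where $n\ge2$. Let $f_M$ be the $N(0,M^{-1})$ density, and let $D$ denote Kullback–Leibler divergence. As in [3, 16], the loss is

$$d(f,g)=2\log\frac1{\int\sqrt{fg}},$$

which is at least the squared Hellinger distance.

Let $\zeta\ge1$ be the least number such that $\zeta^{-1}\le u^TSu/u^T\Sigma u\le\zeta$ for every $u$ with one or two nonzero coordinates. Here $S$ is in its original scale.

**Theorem 4.1.** *Let $\gamma=c_1\log(np)/n$, with $c_1$ a sufficiently large absolute constant. Then*

$$\mathbb E\Big[d(f^*,f_{\hat M})+\frac\gamma4\|\hat M\|_0\Big]\le\inf_{M\in\mathcal M}\Big\{D(f^*,f_M)+\frac{\kappa\gamma}2\|M\|_0\Big\}+R_n,$$

*where $R_n=(Cp^2/n)\,\mathbb E\log_+\!\big(\zeta/(np)^{16}\big)$. For every centered Gaussian $f^*$, we have $R_n\le C/n$.*

Suppose in particular that the true precision matrix is in $\mathcal M$ and has $s$ nonzero entries. Then

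$$\mathbb E\,d(f^*,f_{\hat M})\le\frac{C\kappa s\log(np)}{n},\qquad \mathbb E\|\hat M\|_0\le C\kappa s .$$

Up to logarithms, this is the usual cost $s/n$ of estimating the parameters of a known graph, and the fitted graph has the size of the true one. The bounds hold when $n$ is much smaller than $p$. They do not assert that the true edges are identified, which is impossible without further assumptions.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

The statement is invariant under positive rescaling of the coordinates. Replacing $W$ by $\operatorname{diag}(v)W\operatorname{diag}(v)$ with $v=W^{-1}\mathbf 1$, we may assume $W\mathbf 1\ge0$. Then

$$x^TWx=\sum_{i<j}|W_{ij}|(x_i-x_j)^2+\sum_i(W\mathbf 1)_ix_i^2. \tag{5.1}$$

Schur complements retain nonpositive off-diagonal entries and nonnegative row sums. Eliminating the indices one at a time therefore gives $W=(I-A)^T\operatorname{diag}(\pi)(I-A)$ with pivots $\pi_y>0$. Here $A$ is nonnegative with row sums at most one, and $A_{yz}\ne0$ only if $z$ is eliminated after $y$.

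Put $h_y=(I-A)^{-1}e_y$. Then $W^{-1}=\sum_yh_yh_y^T/\pi_y$. From $h_y=e_y+Ah_y$ we see that $0\le h_y\le1$, that $h_y(y)=1$, and that $h_y$ vanishes on the indices eliminated after $y$.

*The order of elimination.* Give every index mass one. At each stage eliminate a remaining index $y$ of least mass $\mu_y$, and add $2A_{yz}\mu_y$ to the mass of each remaining $z$. When $j$ indices remain, this step multiplies the total remaining mass by at most $1+1/j$. So the total mass of $j$ remaining indices is at most $p(p+1)/(j+1)$. The masses at elimination satisfy $\mu^T=\mathbf 1^T+2\mu^TA$, whence

$$\sum_{t\ge0}2^t\,\mathbf 1^TA^t\mathbf 1=\sum_y\mu_y\le\sum_{j=1}^p\frac{p(p+1)}{j(j+1)}=p^2 .$$

For every coordinate $i$ it follows that

$$\sum_yh_y(i)=\sum_{t\ge0}(A^t\mathbf 1)_i\le\sum_{t\ge0}\min(1,p^22^{-t})\le2J. \tag{5.2}$$

*Layers.* Let $\phi$ be nondecreasing and 1-Lipschitz with $\phi(0)=0$, applied to vectors coordinatewise. Comparing term by term in (5.1), and using $Wh_y=\pi_y(e_y-\sum_zA_{yz}e_z)$, we get

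$$\phi(h_y)^TW\phi(h_y)\le\phi(h_y)^TWh_y=\pi_y\phi(1). \tag{5.3}$$

Take $\phi_0(t)=\min(t,2^{-J})$ and $\phi_\ell(t)=\min((t-2^{-\ell})_+,2^{-\ell})$ for $1\le\ell\le J$. These functions sum to the identity on $[0,1]$. For $\ell\ge1$ put $\psi_{y\ell}=(2^\ell/\pi_y)^{1/2}\phi_\ell(h_y)$. By (5.3) these vectors have property 1.

Also by (5.3), every vector $u$ satisfies
$$\sum_y(u^T\phi_0(h_y))^2/\pi_y\le p2^{-J}u^TW^{-1}u\le\tfrac14u^TW^{-1}u .$$
The triangle and Cauchy–Schwarz inequalities now give

$$(u^TW^{-1}u)^{1/2}\le\tfrac12(u^TW^{-1}u)^{1/2}+\Big(J\sum_{y,\ell}2^{-\ell}(u^T\psi_{y\ell})^2\Big)^{1/2}.$$

Hence $W^{-1}\preceq4J\sum_{y,\ell}2^{-\ell}\psi_{y\ell}\psi_{y\ell}^T$.

*Sampling.* Make $32pJ^2$ independent draws, each equal to $\psi_{y\ell}$ with probability $2^{-\ell}/p$ and to zero with the remaining probability. The expected sum of their outer products is at least $8JW^{-1}$.

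The matrix Chernoff bound [25] concerns sums of independent positive semidefinite $p\times p$ matrices of norm at most one. If the mean of the sum is at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $pe^{-\mu/8}$. Applying it after conjugation by $W^{1/2}$ shows that property 2 fails with probability at most $pe^{-J}\le1/4$.

A draw is nonzero at coordinate $i$ only if $2^{-\ell}<h_y(i)$. By (5.2) this has probability at most $2\sum_yh_y(i)/p\le4J/p$. The number of such draws is binomial with mean at most $K/2$, so property 3 fails with probability at most $pe^{-K/6}\le1/4$. Check both properties, repeat if necessary, and discard the zero vectors. □

### 5.2 Proof of Theorem 3.2

Fix $W\in\mathcal K\cap\mathcal M$ and its test vectors, and put $F=\sum_a\psi_a\psi_a^T$. If $uu^T$ is an edge term, then $u^T\psi_a\ne0$ for at most $2K$ indices $a$. Applying Cauchy–Schwarz to each term of (2.2), and passing to the closure, gives

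$$\sum_{a,b}\big|y_ay_bZ[a,b]\big|\le2K\sum_ay_a^2Z[a,a]\qquad(Z\in\overline{\mathcal M},\ y\in\mathbb R^N). \tag{5.4}$$

With $Z=W$, this shows that the matrix $(W[a,b])$ has operator norm at most $2K$. Therefore $JW^{-1}\preceq F\preceq2KW^{-1}$. For symmetric $\Delta$ we have $\sum\Delta[a,b]^2=\operatorname{tr}(F\Delta F\Delta)$, so

$$J\|\Delta\|_W\le\Big(\sum_{a,b}\Delta[a,b]^2\Big)^{1/2}\le2K\|\Delta\|_W. \tag{5.5}$$

Define
$$m(W)=\sum_{\mathcal D}\min\big(1,|W[a,b]|/\eta\big).$$
The first lemma converts this quantity into an actual number of edges.

**Lemma 5.1.** *The rounded matrix belongs to $\mathcal M$, and*
$$L(W^\circ)+\bar\gamma\|W^\circ\|_0\le L(W)+3\bar\gamma\,m(W)+3\bar\gamma K^2p .$$

*Proof.* Write $m=m(W)$. At a vertex, the number of nonzero weights is at most the number of constraints in (3.2) that hold with equality. There are at most $pK^2+|\mathcal D\setminus\mathcal S|+2$ equations. By (3.1) and (3.2), $\sum_{\mathcal S}|Z[a,b]|=\sum_{\mathcal S}|W[a,b]|$. So at most $\sum_{\mathcal S}|W[a,b]|/\eta$ of the inequalities are tight. Hence $Z$ has at most $pK^2+m+2$ terms, and

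$$\|W^\circ\|_0\le p+2(pK^2+m+2+4p)\le2m+3K^2p .$$

On $\mathcal S$, both $Z[a,b]$ and $W[a,b]$ lie in $[-\eta,0]$. Off $\mathcal S$ they agree. Put $\delta=\|Z-W\|_W$. Then (5.5) gives

$$J^2\delta^2\le\eta\sum_{\mathcal S}\big(|Z[a,b]|+|W[a,b]|\big)\le2\eta^2m .$$

Suppose $\delta\le1/2$. The eigenvalues of $W^{-1}Z$ are then at least $1/2$, where $\nu-1-\log\nu\le(\nu-1)^2$. The linear term in (2.4) vanishes by (3.2). Thus $L(W^\circ)-L(W)\le\delta^2$.

Suppose $\delta>1/2$. The eigenvalues of $W^{-1}W^\circ$ are at least $1/(9p)$. Since $\log(9p)\le J$, on this range $\nu-1-\log\nu\le4J(\nu-1)^2$. Also $\|W^\circ-W\|_W\le\delta+1\le3\delta$. The linear term in (2.4) is at most $\operatorname{tr}(SV)/p\le2\le8\delta^2$.

In both cases $W^\circ$ is positive definite and
$$L(W^\circ)-L(W)\le40J\delta^2\le80\eta^2m/J=\bar\gamma m .$$
Adding $\bar\gamma$ times the bound on $\|W^\circ\|_0$ proves the lemma. □

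The weights change with $W$, so the cuts do not come from a single convex function. The second lemma shows that each cut nevertheless retains every competitor whose criterion value, with the larger penalty, is better than that of $W^\circ$.

**Lemma 5.2.** *There is $\kappa_1\le CJ^{11}$, depending only on $p$, such that for all $M\in\mathcal M$,*
$$L(W^\circ)+\bar\gamma\|W^\circ\|_0\le L(M)+\kappa_1\bar\gamma\|M\|_0+\operatorname{tr}[G_W(W-M)] .$$

*Proof.* Put $s=\|M\|_0$ and $B=B(M,W)$. Let $T=\{(a,b)\in\mathcal D:M[a,b]\ne0\}$. By property 3, $|T|\le K^2s$. By (2.4),

$$\operatorname{tr}[G_W(W-M)]=L(W)-L(M)+B+\lambda\sum_{\mathcal D}\big(|W[a,b]|-|M[a,b]|\big). \tag{5.6}$$

We must control the part of the sum over $T$ by $B$, although $M$ may be far from $W$.

Diagonalize $W^{-1/2}MW^{-1/2}$ and split $M-W=E+P$, where $E$ and $P$ correspond to the eigenvalues $\min(\nu_i,2)-1$ and $(\nu_i-2)_+$. Then $0\preceq P\preceq M\preceq2W+P$. For all $\nu>0$,
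$$\nu-1-\log\nu\ge\tfrac14(\min(\nu,2)-1)^2+\tfrac12(\nu-2)_+ .$$
Hence $\|E\|_W^2\le4B$ and $\operatorname{tr}(W^{-1}P)\le2B$. It follows that

$$\sum_{a,b}E[a,b]^2\le16K^2B,\qquad\sum_aP[a,a]=\operatorname{tr}(FP)\le4KB .$$

Call $a$ heavy if $M[a,a]>4$, and light otherwise. Since $M[a,a]\le2+P[a,a]$, a heavy index has $M[a,a]\le2P[a,a]$. Apply (5.4) with $y$ the indicator of the heavy indices to obtain

$$\sum_{a,b\text{ heavy}}|M[a,b]|\le16K^2B. \tag{5.7}$$

By (5.4), the submatrix of $(M[a,b])$ on the light indices has operator norm at most $8K$. The same holds for $P$, since $0\preceq P\preceq M$. The latter submatrix is the Gram matrix of the vectors $P^{1/2}\psi_b$ with $b$ light. Therefore $\sum_{b\text{ light}}P[a,b]^2\le8K\,P[a,a]$ for every $a$. Summing over $a$ and using symmetry,

$$\sum_{a\text{ or }b\text{ light}}P[a,b]^2\le64K^2B .$$

For pairs in $T$ with a light index, use $|M[a,b]|-|W[a,b]|\le|E[a,b]|+|P[a,b]|$ and Cauchy–Schwarz. For the other pairs use (5.7). This gives

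$$\sum_T\big(|M[a,b]|-|W[a,b]|\big)\le12K^2\sqrt{sB}+16K^2B .$$

On $\mathcal D\setminus T$ the coefficients of $M$ vanish, and $\sum_{\mathcal D\setminus T}|W[a,b]|\ge\eta\,(m(W)-K^2s)$. Since $16\lambda K^2\le1/2$,

$$B-16\lambda K^2B-12\lambda K^2\sqrt{sB}\ge-72\lambda^2K^4s .$$

Substituting in (5.6), with $\lambda\eta=3\bar\gamma$, we find

$$\operatorname{tr}[G_W(W-M)]\ge L(W)+3\bar\gamma\,m(W)-L(M)-(3\bar\gamma K^2+72\lambda^2K^4)s .$$

Now apply Lemma 5.1, together with $p\le s$ and $\lambda^2=720\bar\gamma/J$. The claim holds with $\kappa_1=6K^2+72\cdot720K^4/J$. □

We can now prove the theorem. By (5.4), every $Z\in\overline{\mathcal M}$ satisfies
$$\lambda\operatorname{tr}(\Pi_WZ)\le2\lambda K\operatorname{tr}(FZ)\le4\lambda K^2\operatorname{tr}(W^{-1}Z)\le\operatorname{tr}(W^{-1}Z).$$
Thus $\operatorname{tr}(G_WZ)\le\operatorname{tr}(SZ)$. Also $\operatorname{tr}(G_WW)\ge-p$. Hence

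$$\operatorname{tr}[G_W(Z-W)]\le3p\qquad(Z\in\mathcal K). \tag{5.8}$$

For $Z\in\overline{\mathcal M}$, the inequality $\mathbf 1^TZ\mathbf 1\ge0$ gives $\sum_{i\ne j}|Z_{ij}|\le\operatorname{tr}Z$. So $\operatorname{tr}(SZ)\ge(1-r)\operatorname{tr}Z$, and the starting ball contains $\mathcal K$. In turn, $\mathcal K$ contains the ball of radius $1/(8p)$ about the matrix with unit diagonal and all other entries $-1/(4p)$. The ratio of the two radii is $16p^2/(1-r)$.

Fix $M\in\mathcal M$. By rescaling we may assume $\operatorname{tr}(SM)=p$, so that $M\in\mathcal K$. In dimension $\omega=p(p+1)/2$, each new ellipsoid contains the retained half of the previous one, and its volume is smaller by a factor at most $e^{-1/(2\omega+2)}$ [11]. For the stated $k$, the last ellipsoid has smaller volume than the set $(1-\bar\gamma)M+\bar\gamma\mathcal K$.

Some point $(1-\bar\gamma)M+\bar\gamma Z$ with $Z\in\mathcal K$ was therefore removed by a cut. This point lies in $\mathcal K$, so the cut was made with $G_W$ at a center $W\in\mathcal K\cap\mathcal M$. By (5.8),

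$$(1-\bar\gamma)\operatorname{tr}[G_W(W-M)]<\bar\gamma\operatorname{tr}[G_W(Z-W)]\le3p\bar\gamma .$$

Thus $\operatorname{tr}[G_W(W-M)]\le6p\bar\gamma$. This also holds if the algorithm stopped at a center with $G_W=0$. Lemma 5.2 now gives

$$L(\hat M)+\bar\gamma\|\hat M\|_0\le L(M)+(\kappa_1+6)\bar\gamma\|M\|_0\qquad(M\in\mathcal M). \tag{5.9}$$

For $\gamma\le\gamma_0$ this is the theorem.

For $\gamma>\gamma_0$, apply (2.3) to $\hat M$. The resulting $V$ has $L(V)\le L(\hat M)+p\log9$ and $\|V\|_0\le9p$. Taking $M=V$ in (5.9) gives
$$\|\hat M\|_0\le\big(\gamma_0^{-1}\log9+9(\kappa_1+6)\big)p\le CJ^{11}p .$$
Hence $\gamma\|\hat M\|_0\le CJ^{11}\gamma\|M\|_0$ for every $M\in\mathcal M$. Adding this to (5.9) completes the proof. □

### 5.3 Proof of Theorem 4.1

For positive definite $M$, define the discrepancy

$$\operatorname{dis}(M)=\frac1n\sum_i\log\frac{f^*(X_i)}{f_M(X_i)}-d(f^*,f_M).$$

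Then $\mathbb Ee^{-n\operatorname{dis}(M)/2}\le1$. The normalizing constants of $f_M$ cancel, leaving

$$\operatorname{dis}(M)=\tfrac12\operatorname{tr}(SM)+2\log\int\sqrt{f^*(x)}\,e^{-x^TMx/4}dx+\frac1n\sum_i\log f^*(X_i). \tag{5.10}$$

The integral decreases as $M$ increases in the semidefinite order. We therefore build a cover by rounding upward.

For each pair of coordinates, fix a $p\times2$ matrix $U$ supported on those rows with $U^T\Sigma U=I$. Write $\hat M$ as a sum of $m\le\|\hat M\|_0$ edge terms. Each has the form $Uzz^TU^T$, and $|z|^2\le\zeta p$ because $\operatorname{tr}(S\hat M)=p$.

Let $q=\lceil n\zeta\rceil$. Round the entries of $zz^T$ to the nearest multiples of $1/q$, and add $I/q$. The result lies between $zz^T$ and $zz^T+2I/q$. Doing this for every term gives $\tilde M\succeq\hat M$ with $\operatorname{tr}[S(\tilde M-\hat M)]\le4m/n$. By (5.10),
$$\operatorname{dis}(\tilde M)\le\operatorname{dis}(\hat M)+2m/n .$$

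The matrix $\tilde M$ is determined by $q$, $m$, and a pair of coordinates and three integers for each term. All positive definite matrices so described form a countable family that does not depend on the data. Prefix codes for the integers give lengths $\ell$ on this family with $\sum e^{-\ell}\le1$ and $\ell(\tilde M)\le Cm\log(np\zeta)$.

Let $\Xi$ be the supremum of $-\operatorname{dis}-2\ell/n$ over the family. Bounding the supremum by a sum gives $\mathbb Ee^{n\Xi/2}\le1$, so $\mathbb E\,\Xi\le0$. Moreover,

$$d(f^*,f_{\hat M})\le\frac1n\sum_i\log\frac{f^*(X_i)}{f_{\hat M}(X_i)}+\frac{C\|\hat M\|_0\log(np\zeta)}n+\Xi .$$

For large $c_1$, the middle term on the right is at most $\frac\gamma4\|\hat M\|_0+(Cp^2/n)\log_+(\zeta/(np)^{16})$. Add $\frac\gamma4\|\hat M\|_0$ to both sides. The terms involving $\hat M$ on the right then make up half of the criterion (2.1). Apply Theorem 3.2 with a fixed $M$ and take expectations to obtain the stated bound.

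Finally, let $f^*$ be centered Gaussian. For each pair, $U^TSU$ has trace distributed as $\chi^2_{2n}/n$. Its determinant is distributed as $\chi_n^2\chi^2_{n-1}/n^2$, with independent factors. Hence $\mathbb E\operatorname{tr}$ and $\mathbb E\det^{-1/3}$ are bounded uniformly in $n\ge2$. The eigenvalues lie between $\det/\operatorname{tr}$ and $\operatorname{tr}$. Hölder's inequality and a sum over pairs give $\mathbb E\zeta^{1/4}\le Cp^2$. Since $\log_+x\le4x^{1/4}$, we conclude that $R_n\le C/n$. □

### 5.4 Proof of Proposition 2.1

Finding the largest number of edges in a triangle-free subgraph is NP-hard [26]. Let $A$ be the adjacency matrix of a graph on $p$ vertices. Take $S=I+\epsilon A$ and $\gamma=(\epsilon^2-\epsilon^3)/2$, where $\epsilon=c/p^4$ and $c$ is a small rational constant. For $\|Z\|_F\le4p\epsilon$,

$$L(I+Z)=p+\epsilon\operatorname{tr}(AZ)+\tfrac12\|Z\|_F^2-\tfrac13\operatorname{tr}Z^3+O(p^4\epsilon^4).$$

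This exceeds $L(I)=p$ on the boundary of that ball. By convexity, only $Z$ in the ball need be considered.

Fix a set of allowed edges. Let $H$ be its intersection with the graph, with adjacency matrix $A_H$ and $t(H)$ triangles. For $Z=-\epsilon A_H+Y$ supported on the allowed edges and the diagonal, the expansion becomes

$$p-\epsilon^2|H|+2\epsilon^3t(H)+\tfrac12\|Y\|_F^2+O\big(p^2\epsilon^2\|Y\|_F+p^4\epsilon^4\big).$$

The choice $Y=0$ is feasible and is optimal up to $O(p^4\epsilon^4)$. So the minimum of (2.1) is

$$p+\gamma p-\epsilon^3\max_H\big(|H|-2t(H)\big)+O(p^4\epsilon^4).$$

For small $c$ the error is below $\epsilon^3/3$, so this value determines the integer maximum. Deleting one edge from each triangle shows that the maximum equals the largest size of a triangle-free subgraph. □

## 6 Summary

For attractive Gaussian models, the ℓ₀ penalized likelihood can be approximately minimized in polynomial time on every data set. The loss is a polylogarithmic factor in the penalty. The fitted model is sparse, and its risk and size obey a resolvability bound.

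The result establishes tractability rather than a practical method. The constants and the exponent 11 are large, and the ellipsoid method is slow. Because the diagonal is counted, the guarantee does not distinguish among graphs with fewer than $p$ edges. We do not know whether a constant factor is attainable. The rounding relies on the absence of cancellation in (3.1), and partial correlations of both signs are not covered.

## 7 Appendix: A Spectral Variant and Proof

Say that $M$ is *$\epsilon$-close* to $W$ if $(1-\epsilon)W\preceq M\preceq(1+\epsilon)W$. Such an $M$ with $O(p/\epsilon^2)$ edges always exists [4], but a particular $W$ may admit far fewer. The next theorem competes with the best size for the given $W$.

**Theorem 7.1.** *Let $W\in\mathcal M$ and $0<\epsilon\le1/4$. Let $s$ be the least value of $\|M\|_0$ among $M\in\mathcal M$ that are $\epsilon$-close to $W$. A randomized algorithm, in time polynomial in the input size, finds a matrix in $\mathcal M$ that is $3\epsilon$-close to $W$ and has at most $Cs\log^{11}p$ nonzero entries.*

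As in Remark 3.4, the proof also applies within the class of Laplacians, or of reweighted subgraphs of a given graph. It uses repeated partial coloring, as Reis and Rothvoss [18] do for worst case sparsification. We need two published facts.

- There is $c>0$ with the following property [20]. Let $m\ge1/c$, and let $H\subset\mathbb R^m$ be a subspace of dimension at least $(1-c)m$. Let $\mathcal C\subset H$ be a closed symmetric convex set, given by a separation oracle, with standard Gaussian measure at least $1/2$ in $H$. Then a point of $\mathcal C\cap[-1,1]^m$ with at least $cm$ coordinates equal to $\pm1$ can be found in randomized polynomial time.
- For symmetric $N\times N$ matrices $R_e$ and independent standard normal $g_e$, we have $\mathbb E\|\sum g_eR_e\|\le(2\log(2N)\|\sum R_e^2\|)^{1/2}$ in operator norm [25]. By Jensen's inequality, this also holds for $g$ standard normal on a subspace.

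*Proof.* Use test vectors for $W$ throughout. Let $M$ attain $s$, and let $s_a$ be the number of $b$ with $M[a,b]\ne0$. Then $\sum_as_a\le K^2s$. Since $F\preceq2KW^{-1}$,

$$\sum_b\big(M[a,b]-W[a,b]\big)^2\le2K\epsilon^2\qquad\text{for every }a. \tag{7.1}$$

By sorting, find a smallest set $T_a$ with $\sum_{b\notin T_a}W[a,b]^2\le2K\epsilon^2$. By (7.1), $|T_a|\le s_a$. Let $T$ consist of the pairs outside $\mathcal D$ and the pairs with $b\in T_a$ or $a\in T_b$. Then $|T|\le3K^2s$. Define

$$\rho_a(Z)=\sum_{b:(a,b)\notin T}|Z[a,b]|,\qquad Q(Z)=\sum_a\rho_a(Z)^2 .$$

By (3.1), each $\rho_a$ is linear on $\overline{\mathcal M}$. By (7.1), the choice of $T_a$ and Cauchy–Schwarz, $\rho_a(M)^2\le8K\epsilon^2s_a$.

Minimize $Q$, to additive accuracy $\epsilon^2$, over the matrices in $\mathcal M$ that are $2\epsilon$-close to $W$. This is a convex program solvable in polynomial time [11]. It yields $Z$ with $Q=Q(Z)\le9K^3\epsilon^2s$. We now remove terms from $Z$, keeping fixed every $\rho_a$ and every coefficient in $T$.

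Suppose $Z=\sum_{e=1}^mu_eu_e^T$ is a sum of edge terms. Let $R_e$ have entries $-(u_e^T\psi_a)(u_e^T\psi_b)$ off $T$ and zero on $T$. It is symmetric and entrywise nonnegative, and it is supported on at most $2K$ rows and columns. Its row sums $\rho_{ea}$ satisfy $\sum_e\rho_{ea}=\rho_a$.

Call $e$ free if $\sum_a\rho_{ea}\rho_a\le2Q/m$. These quantities sum to $Q$, so at least half of the terms are free. We have
$$R_e^2\preceq2K\operatorname{diag}(R_e^2),\qquad (R_e^2)_{aa}\le\rho_{ea}^2,\qquad\sum_{e\text{ free}}\rho_{ea}^2\le2Q/m .$$
Therefore $\|\sum_{e\text{ free}}R_e^2\|\le4KQ/m$.

Let $H$ be the space of vectors $x$, indexed by the free terms, for which adding $\sum x_eu_eu_e^T$ changes neither the coefficients in $T$ nor the linear functions $\rho_a$. Its codimension is at most $|T|+N$. Put
$$m_0=C_1\Big(|T|+N+\frac{KQ}{J\epsilon^2}\Big)\le CJ^{11}s,$$
with $C_1$ a large constant. If $m>m_0$, the two facts and Markov's inequality give $x\in H$ with entries in $[-1,1]$, at least $cm/2$ of them equal to $\pm1$, and

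$$\Big\|\sum_ex_eR_e\Big\|\le C(JKQ/m)^{1/2}.$$

Replacing $x$ by $-x$ if necessary, at least $cm/4$ entries equal $-1$. Multiply each free term by $1+x_e$. This removes at least $cm/4$ terms.

The resulting change $\Delta$ in $Z$ has coefficient matrix $-\sum x_eR_e$. Since $F\succeq JW^{-1}$,
$$\|W^{-1/2}\Delta W^{-1/2}\|\le C\big(KQ/(Jm)\big)^{1/2}.$$

Repeat until $m\le m_0$. The successive values of $m$ decrease geometrically, so these errors sum to at most $C(KQ/(Jm_0))^{1/2}$. This is at most $\epsilon$ when $C_1$ is large. The final matrix is $3\epsilon$-close to $W$, hence positive definite, and it has at most $p+2m_0$ nonzero entries. □
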